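# On the Privacy Cost of Exact Posterior Sampling for Every Prior at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Foulds et al. (2016) compare two approaches to private Bayesian inference. One posterior sample (OPS) is exact, but it serves a single prior. Noisy sufficient statistics serve every prior, but only approximately. We ask what it costs to have both: one differentially private release from which an exact posterior draw can be produced under any prior. If OPS costs $\epsilon$ in a $d$-parameter exponential family, we show that $O(d\epsilon)$ always suffices. The mechanism adds complex-valued noise to the log-likelihood and releases one further bit. For every sufficient statistic, and small $\epsilon$, we prove that order $d\epsilon$ is also necessary on the largest symmetric parameter set that OPS allows. The methods extend to nonparametric models. For log-densities of smoothness $\alpha$ in $m$ variables, such a release exists if $\alpha>m$, and no finite budget suffices if $\alpha<m$.

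## 1 INTRODUCTION

A data curator seldom knows which priors future analysts will hold. Sampling from a suitably tempered posterior is differentially private (Dimitrakakis et al., 2014; Wang et al., 2015), but each new prior requires another visit to the data and another payment from the privacy budget. Foulds et al. (2016) point out that the Laplace mechanism avoids this, since noisy sufficient statistics can be published once and combined with any prior. The resulting draws, however, no longer follow the posterior.

This paper asks whether the two advantages can be combined. Can the OPS mechanisms for *all* priors be obtained exactly by post-processing *one* private release, and at what budget?

The closest earlier work concerns post-processing of particular mechanisms. Following Ghosh et al. (2009), Gupte and Sundararajan (2010) characterize the mechanisms derivable from a single count with geometric noise. Hillebrand et al. (2026) convert discrete Laplace noise into other noise laws, and Calmon et al. (2025) debias functions of a Laplace release. As Section 2.3 explains, these tools settle our question for one parameter. Noise-aware inference (Bernstein and Sheldon, 2018) has a different target, the posterior given the release. To our knowledge, the optimal budget in higher dimensions has not been studied. We make the following contributions:

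- In any model, we turn private additive noise that preserves the log-likelihood up to a constant into an exact release. Decoding takes fewer than 15 approximate posterior draws on average.
- We prove a lower bound against all mechanisms. Together, the two results give the optimal order $d\epsilon$ whatever the geometry of the sufficient statistics.
- We show that the usual mechanism for a given geometry, the $K$-norm mechanism, can fail at every budget.
- We find the smoothness threshold for exact release in nonparametric density models.

## 2 BACKGROUND

### 2.1 DIFFERENTIAL PRIVACY

A mechanism $\mathcal M$ is $\eta$-differentially private, or $\eta$-private, if
$$\Pr(\mathcal M(\mathbf X)\in E)\le e^{\eta}\Pr(\mathcal M(\mathbf X')\in E)$$
for all events $E$ and all datasets that differ in one record (Dwork et al., 2006). The dataset size $N$ is public. Budgets add under adaptive composition and are unaffected by post-processing.

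### 2.2 PRIVACY AND POSTERIOR SAMPLING

Let $\Theta$ be a compact metric space. Each record $x\in\mathcal X$ contributes a continuous real function $\ell_x$ on $\Theta$. For inference at temperature $T$, this is $T^{-1}\log\Pr(x\mid\theta)$, up to terms free of $\theta$. The untempered case $T=1$ is included. Write $\ell=\sum_i\ell_{x_i}$. For a prior $\pi$ and a continuous, possibly complex-valued function $f$, define
$$q_f(\theta)=\frac{e^{f(\theta)}}{\int e^f d\pi},\qquad \|f\|=\max_{\theta,\theta'}|f(\theta)-f(\theta')|.$$
The posterior has density $q_\ell$ with respect to $\pi$. For every prior, OPS is $\epsilon$-private with
$$\epsilon=\sup_{x,x'}\|\ell_x-\ell_{x'}\|.$$
This is the range form of the exponential mechanism's guarantee (McSherry and Talwar, 2007; Dong et al., 2020). Two-point priors with extreme odds show that it cannot be improved.

### 2.3 EXPONENTIAL FAMILIES

After absorbing $T$ into $\theta$, an exponential family has $\ell_x(\theta)=\theta^\top S(x)+c(\theta)$. We take $\Theta\subset\mathbb R^d$ to be a convex body, and $S(\mathcal X)$ to be compact with affine span $\mathbb R^d$. Let $s=\sum_iS(x_i)$, and call the vectors $S(x)-S(x')$ *differences*. Put
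$$K=\operatorname{conv}\{\text{differences}\},\qquad D=\Theta-\Theta.$$
These are the unit balls of norms $\|\cdot\|_K$ and $\|\cdot\|_D$. With $K^\circ$ the polar body, $\epsilon$ is the least number such that $D\subseteq\epsilon K^\circ$.

Suppose $d=1$, and let $y$ be the $\epsilon$-private Laplace release of $s$. Its noise scale is $\beta=1/\operatorname{diam}\Theta$. For smooth $F$ with bounded derivatives, $F(y)-\beta^2F''(y)$ is unbiased for $F(s)$ (Calmon et al., 2025, Theorem 10). Applied to posterior probabilities, this multiplies the plug-in posterior by
$$1-\beta^2\big((\theta-\mu)^2-v\big),$$
where $\mu$ and $v$ are its mean and variance. The factor is nonnegative, so the corrected posterior can be sampled. In one dimension, OPS is therefore a post-processing of the Laplace mechanism at the same budget. The difficulty in higher dimensions is keeping such a correction nonnegative.

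## 3 EXACT RELEASES: ONE PRIOR VS EVERY PRIOR

**Definition 1.** A mechanism is an *exact release* if, for every prior $\pi$, some randomized function of its output has law $q_\ell\,d\pi$ on every dataset of size $N$. We call this function a *decoder*. A budget $\eta$ is *attainable* if an $\eta$-private exact release exists for every $N$. Let $\epsilon^*$ be the infimum of the attainable budgets.

The law in this definition averages over both the release and the decoder, and the prior may not depend on the released value. Any number of draws can be decoded from one release. Each is exact, but they are generally dependent.

### 3.1 THE COMPLEX NOISE MECHANISM

The quantity $q_f$ is analytic in $f$, so a small complex perturbation with a uniformly random phase leaves it unchanged on average. Imaginary noise was used in a related way by Stefanski (1989) to remove measurement-error bias. Moreover, $\operatorname{Re}q_f$ is a probability density whenever $\|\operatorname{Im}f\|$ is small.

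Pure privacy, however, requires unbounded noise. We therefore add a randomized response bit (Warner, 1965) that indicates whether the noise was small.

Start from a random continuous real function $G$ on $\Theta$. The mechanism is as follows.

1. Draw $G_1,G_2$ independently from the law of $G$ reweighted by $e^{-2(\|G\|-1)_+}$. Draw a uniform angle $\phi$, and set $Z=e^{i\phi}(G_1+iG_2)/32$.
2. Let $w=\min\{1,(2-8\|Z\|)_+\}$. Draw $b\in\{-\frac12,\frac32\}$ with mean $w$.
3. Release $(\ell+Z,\,b)$.

We call $q_y$, where $y=\ell+\operatorname{Re}Z$, the *plug-in posterior*. All proofs are in the supplementary material.

**Theorem 1.** *Suppose that*

1. *$\Pr(\|G\|\le1)\ge\frac12$, and*
2. *$\Pr(G+t(\ell_x-\ell_{x'})\in E)\le e^L\Pr(G\in E)$ for all records $x,x'$, all $|t|\le1$ and all Borel sets $E$.*

*Then the mechanism is a $(64L+144\epsilon)$-private exact release. Its decoder accesses the prior only through independent draws from the plug-in posterior. For every prior and every released value, it uses fewer than 15 such draws in expectation.*

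In particular, the decoder never evaluates a posterior normalizing constant. For exponential families we can take $G(\theta)=\theta^\top W$, where $W$ has density proportional to $e^{-d\epsilon\|W\|_K}$. This is the noise of the $K$-norm mechanism (Hardt and Talwar, 2010). The release then amounts to $d$ complex numbers and one bit.

**Corollary 2.** *In every exponential family, the budget $208\,d\epsilon$ is attainable.*

Releasing the real vector $s+W$ alone does not work in general.

**Proposition 3.** *Suppose $S(\mathcal X)$ is convex and $(\mathbb R^d,\|\cdot\|_K)$ does not embed isometrically in $L_1$. Then, at every budget, the $K$-norm mechanism fails to be an exact release for large $N$.*

For example, this applies when $S(\mathcal X)=[0,1]^d$ and $d\ge3$.

### 3.2 OPTIMALITY

Define $\bar\epsilon=(\operatorname{vol}D/\operatorname{vol}K^\circ)^{1/d}$, a volume average of the OPS cost. We always have $\bar\epsilon\le\epsilon$.

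**Theorem 4.** *In every exponential family,*
$$\epsilon^*\ge e^{-208d\epsilon}\,\frac{d\bar\epsilon}{8\pi e}.$$
*If $S(\mathcal X)$ is convex, then also $\epsilon^*\ge d\min\{\bar\epsilon,1\}/36$. Both bounds hold even if only two-point priors must be served.*

The largest origin-symmetric parameter set on which OPS is $\epsilon$-private for all priors is $\frac\epsilon2K^\circ$. There $\bar\epsilon=\epsilon$, and Corollary 2 and Theorem 4 match.

**Corollary 5.** *Let $S$ be any statistic as in Section 2.3, and let $\Theta=\frac\epsilon2K^\circ$. Suppose either that $208\,d\epsilon\le1$, or that $S(\mathcal X)$ is convex and $\epsilon\le1$. Then*
$$\frac{d\epsilon}{186}\le\epsilon^*\le208\,d\epsilon.$$

Serving every prior thus costs, up to constants, as much as $d$ runs of OPS under basic composition.

**Remark 1.** The linear factor is a cost of exactness. Let $K$ be the Euclidean ball, and release $s+W$ by the $K$-norm mechanism at budget $\eta>\epsilon$. Then $\mathbb Ee^{t^\top W}=(1-|t|^2/\eta^2)^{-(d+1)/2}$. By Jensen's inequality, the expected KL divergence from the posterior to the plug-in posterior is at most $-\frac{d+1}2\log(1-\epsilon^2/\eta^2)$. Any fixed error tolerance therefore needs only $\eta=O(\sqrt d\,\epsilon)$.

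When $\Theta$ is elongated, an effective dimension replaces $d$.

**Corollary 6.** *Let $S(\mathcal X)$ be a Euclidean ball of diameter 1, and let $\Theta$ be an ellipsoid with axis lengths $1\ge a_1\ge\dots\ge a_d>0$. Then*
$$\frac1{36}\max_k ka_k\le\epsilon^*\le272\sum_ka_k.$$

The two sides differ by a factor $O(1+\log d)$. If $a_k$ is proportional to $k^{-\gamma}$ with $\gamma\ne1$, the factor depends only on $\gamma$.

## 4 CASE STUDY: NONPARAMETRIC DENSITY MODELS

Let records lie on the $m$-dimensional torus, with density proportional to $e^{\theta(x)}$. Let $\Theta$ be the unit Hölder ball of smoothness $\alpha$, with the uniform metric. For integer $\alpha$, this means that derivatives of order $\alpha-1$ are Lipschitz. OPS costs at most $4/T$ regardless of $\alpha$ and $m$. The cost of serving every prior behaves very differently.

**Theorem 7.** *If $\alpha>m$, then $\epsilon^*\le C_{\alpha,m}/T$. If $\alpha<m$, then $\epsilon^*=\infty$ at every temperature $T$.*

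Above the threshold, one release serves all priors on an infinite-dimensional model for the price of a constant number of posterior samples. Below it, no amount of tempering makes this possible.

## 5 CONCLUSION

The exactness of OPS can be combined with the reusability of noisy statistics, at a budget that scales with the dimension of the model. We have not optimized the constants, and our lower bounds concern budgets that are valid for all $N$. Two questions remain open. One is to determine $\epsilon^*$ up to constants for every elongated parameter set. The other is the boundary case $\alpha=m$, which includes Lipschitz log-densities on the circle.

## References

- Bernstein, G. and Sheldon, D. (2018). Differentially private Bayesian inference for exponential families. *NeurIPS*.
- Bhaskara, A., Dadush, D., Krishnaswamy, R., and Talwar, K. (2012). Unconditional differentially private mechanisms for linear queries. *STOC*.
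- Calmon, F., Du, E., Dwork, C., Finley, B., and Franguridi, G. (2025). Debiasing functions of private statistics in postprocessing. arXiv:2502.13314.
- Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.*
- Dimitrakakis, C., Nelson, B., Mitrokotsa, A., and Rubinstein, B. (2014). Robust and private Bayesian inference. *ALT*.
- Dong, J., Durfee, D., and Rogers, R. (2020). Optimal differential privacy composition for exponential mechanisms. *ICML*.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Foulds, J., Geumlek, J., Welling, M., and Chaudhuri, K. (2016). On the theory and practice of privacy-preserving Bayesian data analysis. *UAI*.
- Ghosh, A., Roughgarden, T., and Sundararajan, M. (2009). Universally utility-maximizing privacy mechanisms. *STOC*.
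- Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge.
- Gupte, M. and Sundararajan, M. (2010). Universally optimal privacy mechanisms for minimax agents. *PODS*.
- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Hillebrand, Q., Imola, J., Pagh, R., and Sejer, S. (2026). Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.
- Koldobsky, A. (2005). *Fourier Analysis in Convex Geometry*. AMS.
- Kuperberg, G. (2008). From the Mahler conjecture to Gauss linking integrals. *Geom. Funct. Anal.*
- Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H., and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.*
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.
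- Wang, Y.-X., Fienberg, S., and Smola, A. (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*.
- Warner, S. (1965). Randomized response. *JASA*.

---

# Supplementary Material

## A PROOFS FOR THE COMPLEX NOISE MECHANISM

### A.1 ESTIMATING POSTERIOR RATIOS

We first estimate a ratio of posteriors by a randomized geometric series, a standard device for reciprocal normalizing constants (see Lyne et al., 2015).

**Lemma A.1.** *Let $y$ be a real function, and let $z$ be a complex function with $\|\operatorname{Im}z\|\le\frac14$. Put $t=\|\operatorname{Re}z\|$. Then $q_{y+z}$ is well defined. For each $\theta$, there is an unbiased estimator $R(z)$ of $q_{y+z}(\theta)/q_y(\theta)$ that uses $\frac43e^{2t}$ draws from $q_y$ on average and satisfies $|R(z)|\le\frac43e^t$. If $t=0$, then $|R(z)-1|\le\frac13$. Also $R(0)=1$.*

*Proof.* Draw $\theta_1,\theta_2,\dots$ independently from $q_y$, and set $X_j=\exp(z(\theta_j)-z(\theta)-t)$. Then $e^{-2t}\le|X_j|\le1$ and $|\arg X_j|\le\frac14$. Hence
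$$|1-X_j|\le1-|X_j|+\tfrac14|X_j|\le\gamma:=1-\tfrac34e^{-2t}.$$
It follows that $\mathbb EX_1\neq0$, so $\int e^{y+z}d\pi\ne0$, and
$$\frac{q_{y+z}(\theta)}{q_y(\theta)}=\frac{e^{-t}}{\mathbb EX_1}=e^{-t}\sum_{n\ge0}(1-\mathbb EX_1)^n.$$
Draw $n\ge1$ with probability $(1-\gamma)\gamma^{n-1}$, and take
$$R(z)=e^{-t}\Big(1+\frac\gamma{1-\gamma}\prod_{j=1}^n\frac{1-X_j}\gamma\Big).$$
This is unbiased. The remaining claims follow because the product has modulus at most 1 and $\mathbb En=1/(1-\gamma)$. ∎

If $\|z\|\le\frac14$, the lemma shows that $\zeta\mapsto q_{y+\zeta z}(\theta)$ has no pole in the closed unit disc. The mean value property gives
$$\frac1{2\pi}\int_0^{2\pi}q_{y+e^{i\phi}z}\,d\phi=q_y.\tag{1}$$

### A.2 PROOF OF THEOREM 1

**Privacy.** Let $v=\ell_x-\ell_{x'}$ and $|t|\le1$. A shift by $tv$ changes the weight $e^{-2(\|G\|-1)_+}$ by a factor of at most $e^{2\epsilon}$. It therefore changes the law of $G_j$ by a factor of at most $e^{L+2\epsilon}$. Now
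$$\ell+Z=\frac{e^{i\phi}}{32}\big((G_1+32\ell\cos\phi)+i(G_2-32\ell\sin\phi)\big).$$
Given $\phi$, changing one record amounts to 32 such shifts of each $G_j$. So $\ell+Z$ is $64(L+2\epsilon)$-private.

With the released value of $\ell+Z$ held fixed, changing one record changes $\|Z\|$ by at most $\epsilon$, and hence $w$ by at most $8\epsilon$. The probability $\Pr(b=\frac32)=(1+2w)/4$ lies in $[\frac14,\frac34]$ and changes by at most $4\epsilon$. The bit thus costs at most $16\epsilon$. The total is $64L+144\epsilon$.

**The contribution of large noise.** By assumption 1, the reweighting has normalizing constant at least $\frac12$. So $\mathbb Ee^{2\|G_j\|}\le2e^2$ and $\mathbb Ee^{64\|Z\|}\le4e^4$. Consequently
$$\mathbb E\big[e^{3\|Z\|};\ \|Z\|>\tfrac18\big]\le4e^{4-61/8}<\tfrac18.$$
Since $w=1$ when $\|Z\|\le\frac18$, we have $p:=\mathbb Ew\ge\frac78$. Define a measure on real functions by
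$$\nu(E)=p^{-1}\,\mathbb E\big[(1-w)\mathbf 1\{\operatorname{Re}Z\in E\}\big].$$
It depends on neither the data nor the prior. Its mass is $(1-p)/p$, and $\int e^{3\|u\|}\nu(du)\le\frac17$. Its convolution powers therefore satisfy
$$\sum_{n\ge1}\int e^{3\|u\|}\nu^{*n}(du)\le\tfrac16.\tag{2}$$

**An unbiased density.** From the release, read off $y=\ell+\operatorname{Re}Z$ and $B=\operatorname{Im}Z$. If $\|B\|>\frac14$, replace $B$ by 0. This happens only when $w=0$. For real functions $u$, define
$$k_u=b\operatorname{Re}q_{y+u+iB}+(1-b)\,q_{y+u},\qquad k=\sum_{n\ge0}(-1)^n\int k_u\,\nu^{*n}(du).$$
Lemma A.1 gives $|k_u|\le\frac83e^{\|u\|+\|Z\|}q_\ell$. Together with (2), this justifies the interchanges below.

Each $k_u$ has $\pi$-integral 1. So, for every released value,
$$\int k\,d\pi=\sum_{n\ge0}\Big(-\frac{1-p}p\Big)^n=p.$$
Next, average over the release. The weight $w$ does not depend on $\phi$ and vanishes unless $\|Z\|\le\frac14$. Using $\mathbb E[b\mid Z]=w$ and then (1),
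$$\mathbb Ek_u=\mathbb E\big[w\operatorname{Re}q_{\ell+u+Z}\big]+\mathbb E\big[(1-w)q_{\ell+u+\operatorname{Re}Z}\big]=p\Big(q_{\ell+u}+\int q_{\ell+u+u'}\,\nu(du')\Big).$$
The series for $\mathbb Ek$ now telescopes, giving $\mathbb Ek=p\,q_\ell$. It remains to show that $k\ge0$ and to sample from $k/p$.

**The decoder.** Propose $\theta\sim q_y$. By Lemma A.1,
$$R_u=b\operatorname{Re}R(u+iB)+(1-b)R(u)$$
is unbiased for $k_u(\theta)/q_y(\theta)$. Since $|b|+|1-b|=2$, we have $|R_u|\le\frac83e^{\|u\|}$. Also $|R_0-1|\le\frac32\cdot\frac13=\frac12$.

Select a pair $(n,u)$ with $n\ge1$ according to the measure $6e^{\|u\|}\nu^{*n}(du)$, whose total mass is at most 1 by (2). With the remaining probability, select nothing. Put
$$\widehat R=R_0+\tfrac16(-1)^ne^{-\|u\|}R_u,$$
omitting the second term if nothing was selected. Then $\widehat R$ is unbiased for $k(\theta)/q_y(\theta)$, and $|\widehat R-1|\le\frac12+\frac49<1$. In particular, $k\ge0$.

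Accept $\theta$ with probability $\widehat R/2$, and otherwise repeat with the same release. Each round succeeds with probability $p/2\ge\frac7{16}$, and the accepted draw has density $k/p$. Averaged over the release, this density is $q_\ell$.

By Lemma A.1 and (2), a round uses at most $1+\frac83+\frac83$ draws from $q_y$ on average. Wald's identity bounds the expected total by $\frac{19}3\cdot\frac{16}7<15$. ∎

### A.3 PROOF OF COROLLARY 2

For $G(\theta)=\theta^\top W$, assumption 2 holds with $L=d\epsilon$, and $\|G\|\le\epsilon\|W\|_K$. The variable $d\epsilon\|W\|_K$ has the Gamma$(d,1)$ law, whose median is below $d$ (Chen and Rubin, 1986). So assumption 1 holds. The budget is $64d\epsilon+144\epsilon\le208\,d\epsilon$. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 AN EXACT RELEASE RETAINS EVERY FREQUENCY

**Lemma B.1.** *In an exponential family, let $Y$ be an exact release of a random dataset with statistic $s$. For every $\xi\in\mathbb R^d$,*
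$$\mathbb E\,\big|\mathbb E[e^{i\xi^\top s}\mid Y]\big|^2\ge e^{-2\pi\|\xi\|_D}.$$

*Proof.* Assume $\xi\ne0$. Write $\xi=r(\theta-\theta')$ with $r=\|\xi\|_D$ and $\theta,\theta'\in\Theta$. Put $a=(\theta-\theta')^\top s$ and $\sigma(t)=1/(1+e^{-t})$.

For each real $t$, some prior on $\{\theta,\theta'\}$ gives $\theta$ posterior probability $\sigma(a-t)$. Its decoder yields a function $g_t$, with values in $[0,1]$, such that $\mathbb E[g_t(Y)\mid\mathbf X]=\sigma(a-t)$.

Fix $0<h\le\frac14$, and let $[t]=h\lfloor t/h\rfloor$. This rounding ensures measurability in $t$. Set $\delta(t)=g_{[t]}(Y)-\mathbf 1\{t<a\}$ and $I=\int|\delta(t)|\,dt$. Then
$$\mathbb E[\,|\delta(t)|\mid\mathbf X]\le\begin{cases}e^{-(a-t)},&t<a,\\ e^he^{-(t-a)},&t\ge a.\end{cases}$$
Since $|\delta|\le1$, we have $\int|t-a||\delta(t)|\,dt\ge I^2/4$, the extreme case being an interval centered at $a$. Hence $\mathbb E[I^2\mid\mathbf X]\le4(1+e^h)<\pi^2$.

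Define
$$\Gamma=1+ir\int\big(g_{[t]}(Y)-\mathbf 1\{t<0\}\big)e^{irt}dt=e^{ira}+ir\int\delta(t)e^{irt}dt.$$
The first expression shows that $\Gamma$ is a function of $Y$. The second shows that $\mathbb E[|\Gamma|^2\mid\mathbf X]\le(1+\pi r)^2$.

If $J$ is standard logistic, then $\sigma(a-t)=\Pr(t<a+J)$ and $\mathbb Ee^{irJ}=\pi r/\sinh\pi r$. By dominated convergence, as $h\to0$,
$$\mathbb E[\Gamma\mid\mathbf X]\to1+ir\int\big(\sigma(a-t)-\mathbf 1\{t<0\}\big)e^{irt}dt=e^{ira}\frac{\pi r}{\sinh\pi r}.$$
Apply Cauchy–Schwarz to $\mathbb E[\Gamma e^{-ira}]=\mathbb E[\Gamma\,\mathbb E[e^{-ira}\mid Y]]$, and let $h\to0$. This gives
$$\Big(\mathbb E\big|\mathbb E[e^{ira}\mid Y]\big|^2\Big)^{1/2}\ge\frac{\pi r}{(1+\pi r)\sinh\pi r}\ge e^{-\pi r}.$$
The last step uses $xe^x/\sinh x=x+x\coth x\ge x+1$. ∎

### B.2 REDUCTION TO ADDITIVE NOISE

The next lemma averages over datasets, in the spirit of the reduction to oblivious mechanisms of Bhaskara et al. (2012).

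**Lemma B.2.** *If $\eta$ is attainable in an exponential family, there is a random vector $U$, in the closed additive group generated by the differences, such that*

1. *$\mathbb EF(U+v)\le e^\eta\,\mathbb EF(U)$ for every difference $v$ and every bounded continuous $F\ge0$;*
2. *$\mathbb Ee^{i\xi^\top U}$ is real and at least $e^{-2\pi\|\xi\|_D}$ for every $\xi$.*

*Proof.* Choose a sequence $v_j=S(x_j)-S(x_j')$ that is dense among the differences. For $n\in\{0,\dots,M\}^M$, form a dataset of size $M^2$ whose $j$th block has $n_j$ copies of $x_j$ followed by $M-n_j$ copies of $x_j'$. Call its statistic $s(n)$.

Draw $n$ uniformly, and let $Y$ be the release. Given $Y$, draw $n'$ independently from the conditional law of $n$. Set $U_M=s(n)-s(n')$. Its characteristic function is the left side of Lemma B.1, so $U_M$ satisfies property 2.

Since $n'$ is a post-processing of $Y$, we have $\Pr(n'\mid n)\le e^\eta\Pr(n'\mid n+e_j)$ whenever $n_j<M$. Also $s(n+e_j)=s(n)+v_j$. Summing over $n$ and $n'$ gives, for $j\le M$,
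$$\mathbb EF(U_M+v_j)\le e^\eta\,\mathbb EF(U_M)+\frac{\sup F}{M+1}.$$
By property 2, the characteristic functions are equicontinuous at 0, so the laws of the $U_M$ are tight. Let $U$ be a subsequential weak limit. It satisfies property 2, and property 1 for each $v_j$. Continuity extends property 1 to all differences. ∎

### B.3 PROOF OF THEOREM 4

We use the identity $\int e^{-\lambda\|t\|_K}dt=d!\operatorname{vol}(K)/\lambda^d$ and its analogue for $D$. We also use Kuperberg's form of the Bourgain–Milman inequality (Kuperberg, 2008, Corollary 1.6): every origin-symmetric convex body satisfies $\operatorname{vol}K\operatorname{vol}K^\circ\ge\pi^d/d!$. Since $d!\ge(d/e)^d$, it implies
$$(d!)^2\operatorname{vol}K\operatorname{vol}D\ge(\pi d\bar\epsilon/e)^d.\tag{3}$$
Let $\eta$ be attainable, and take $U$ from Lemma B.2.

**Convex case.** If $S(\mathcal X)$ is convex, every vector in $K$ is a difference. Let $f$ be the density of $U$ plus independent $\mathcal N(0,\rho^2I)$ noise. By property 1, $f(t+v)\ge e^{-\eta}f(t)$ for $v\in K$. Hence $f(t)\ge e^{-\eta(1+\|t\|_K)}f(0)$, and integrating gives
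$$1\ge f(0)\,e^{-\eta}\,d!\operatorname{vol}(K)/\eta^d.$$
By Fourier inversion and property 2,
$$\liminf_{\rho\to0}f(0)\ge(2\pi)^{-d}\int e^{-2\pi\|\xi\|_D}d\xi=\frac{d!\operatorname{vol}D}{(4\pi^2)^d}.$$
Combining these with (3) yields $\eta e^{\eta/d}\ge d\bar\epsilon/(4\pi e)$. Since $4\pi e\cdot e^{1/36}<36$, this rules out $\eta<d\min\{\bar\epsilon,1\}/36$.

**General case.** Enlarge the record space so that the statistic ranges over $\operatorname{conv}S(\mathcal X)$. This leaves $K$, $D$ and $\epsilon$ unchanged. By Corollary 2, $\eta'=208\,d\epsilon$ is attainable in the enlarged model. Let $V$ be the vector that Lemma B.2 gives for that model, independent of $U$. Now let $f$ be the Gaussian-smoothed density of $U+V$.

A step along an original difference lowers $f$ by a factor of at most $e^\eta$. A step along any vector of $K$ lowers it by a factor of at most $e^{\eta'}$. By Carathéodory's theorem on a face of $K$, every $t$ can be written as $\sum_{j=1}^d\lambda_jv_j$, with original differences $v_j$, coefficients $\lambda_j\ge0$, and $\sum_j\lambda_j=\|t\|_K$. Use steps of the first kind for the integer parts of the $\lambda_j$, and $d$ steps of the second kind for their fractional parts. This gives
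$$f(t)\ge e^{-\eta\|t\|_K-d\eta'}f(0).$$
The characteristic function of $U+V$ is at least $e^{-4\pi\|\xi\|_D}$, so $\liminf_{\rho\to0} f(0)\ge d!\operatorname{vol}(D)/(8\pi^2)^d$. Integrating and applying (3) gives $\eta\ge e^{-\eta'}d\bar\epsilon/(8\pi e)$.

Only two-point priors were used, through Lemma B.1. ∎

### B.4 PROOF OF PROPOSITION 3

The function $e^{-\|t\|_K}$ is positive definite exactly when the norm embeds isometrically in $L_1$. This is a theorem of Bretagnolle, Dacunha-Castelle and Krivine, and the embedding fails for $\ell_\infty^d$ with $d\ge3$ (see Koldobsky, 2005, Chapter 6).

Under our hypothesis, the symmetric noise density $g$ therefore has a real Fourier transform that is negative somewhere. By continuity, the transform vanishes at some $\xi$.

Let $s$ be uniform on $C_N=N\cdot S(\mathcal X)$, and let $Y=s+W$. Then
$$\mathbb E\big|\mathbb E[e^{i\xi^\top s}\mid Y]\big|=\frac1{\operatorname{vol}C_N}\int\Big|\int_{C_N}e^{i\xi^\top s}g(y-s)\,ds\Big|\,dy.$$
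For $y\in C_N$, we may take the inner integral over the complement of $C_N$ instead, since the integral over $\mathbb R^d$ is zero. The right side is thus at most $2\Pr(Y\notin C_N)$, which tends to 0 as $N\to\infty$. For large $N$, this violates the bound in Lemma B.1. ∎

## C PROOFS FOR THE EXAMPLES

### C.1 PROOF OF COROLLARY 6

Translating $\Theta$ or $S(\mathcal X)$ does not change $\epsilon^*$, so center both at 0. For the lower bound, restrict records and priors to the span of the first $k$ axes. This submodel has $\bar\epsilon=(a_1\cdots a_k)^{1/k}\in[a_k,1]$, and Theorem 4 applies.

For the upper bound, put $H=\operatorname{diag}(a_k)$ and $L=2\operatorname{tr}H$. Let $W$ have density proportional to $e^{-\Phi}$, where
$$\Phi(t)=\max_{|g|\le L}\Big(g^\top t-\frac{g^\top H^{-1}g}{2L}\Big).$$
The function $\Phi$ is $L$-Lipschitz and grows linearly. Its gradient is the unique maximizer $g$. Thus $G(\theta)=\theta^\top W$ satisfies assumption 2 of Theorem 1, and $\|G\|=|HW|$.

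For $g=\nabla\Phi(W)$, the optimality condition reads
$$HW=g/L+\mu Hg,$$
where $\mu\ge0$, and $\mu=0$ if $|g|<L$. Integration by parts gives
$$\operatorname{tr}H=\mathbb E[g^\top HW]\ge\mathbb E|g|^2/L.$$
So $\Pr(|g|=L)\le\frac12$. Off that event, $|HW|=|g|/L\le1$, which verifies assumption 1. As $\epsilon=a_1$, the budget is $128\operatorname{tr}H+144a_1\le272\operatorname{tr}H$. ∎

### C.2 PROOF OF THEOREM 7

Constants in this proof depend only on $\alpha$ and $m$. Note that $(\ell_x-\ell_{x'})(\theta)=(\theta(x)-\theta(x'))/T$.

**The case $\alpha>m$.** Periodized Daubechies wavelets of sufficiently high order (Giné and Nickl, 2016, Section 4.3) give uniformly convergent expansions
$$\theta=\textstyle\int\theta+\displaystyle\sum_{j\ge0}\sum_kc_{jk}(\theta)\psi_{jk}.$$
With supremum-norm normalization, level $j$ has at most $C2^{jm}$ terms and satisfies $\sum_k|\psi_{jk}(x)|\le C$. The coefficients are continuous in $\theta$, with $|c_{jk}(\theta)|\le C2^{-j\alpha}$ on $\Theta$.

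Let $\gamma=(\alpha-m)/2$. For independent standard Laplace variables $W_{jk}$, set
$$G(\theta)=c_0\sum_{j,k}2^{j\gamma}W_{jk}\,c_{jk}(\theta).$$
The series converges uniformly almost surely, and $\mathbb E\|G\|\le2c_0C^2\sum_j2^{-j\gamma}$. Choose $c_0$ so that this bound equals $\frac12$. Markov's inequality then gives assumption 1 of Theorem 1.

Shifting $G$ by $t(\ell_x-\ell_{x'})$ amounts to shifting the sequence $(W_{jk})$ by a vector of $\ell_1$ norm at most
$$L=\frac{2C}{c_0T}\sum_j2^{-j\gamma}.$$
This gives assumption 2, and so $\epsilon^*\le64L+576/T$.

**The case $\alpha<m$.** Suppose a finite $\eta$ is attainable. For any $d$, choose $d+1$ points at mutual distance at least $cd^{-1/m}$. Around $d$ of them, place smooth bumps with disjoint supports that avoid the last point. Let the heights range independently over $[0,c'd^{-\alpha/m}]$. For small $c'$, all the resulting sums lie in $\Theta$.

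Restrict records to these points and priors to these sums. This is an exponential family with
$$S(\mathcal X)=\{0,e_1,\dots,e_d\},\qquad\Theta=[0,r]^d,\qquad r=c'd^{-\alpha/m}/T.$$
Lemma B.2 gives a random vector $U\in\mathbb Z^d$. By property 1, $\Pr(U=u)\ge e^{-\eta\|u\|_1}\Pr(U=0)$. Summing over $u$ gives
$$\Pr(U=0)\le\tanh(\eta/2)^d.$$
On the other hand, $\Pr(U=0)$ is the average of the characteristic function over $[-\pi,\pi]^d$. By property 2, this is at least $e^{-2\pi^2/r}$. Hence
$$\tanh(\eta/2)\ge e^{-2\pi^2/(rd)}.$$
Since $\alpha<m$, we have $rd\to\infty$ as $d\to\infty$. The right side tends to 1, which is impossible for finite $\eta$. ∎
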